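# A short proof that Nash equilibria of the stationary Navier-Stokes system are quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a bi-objective control problem for the stationary Navier-Stokes equations in a bounded regular domain of dimension two or three, with unconstrained, locally distributed controls and quadratic costs. Fernández-Cara and Marín-Gayte proved that every Nash equilibrium solves the optimality system, without assuming small data or uniqueness of the state. We give a shorter and more elementary proof. The adjoint states come from the Inverse Function Theorem, applied to a square system. The unique continuation property behind the result is proved here too, starting from two integrations by parts. We also show that Nash equilibria exist when the cost of the controls is large enough relative to the tracking cost.

## 1. Introduction

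We consider a steady viscous incompressible flow driven by two controls. Each of them acts on its own subdomain and tries to bring the velocity field close to its own target. Our aim is to prove, as simply as possible, that any Nash equilibrium of this game is a *quasi-equilibrium*, that is, a solution to the first order optimality system.

This is Theorem 4.4 of Fernández-Cara and Marín-Gayte [7]. It is delicate because a control pair may have several states and the linearized state equation may be singular. Thus, there is in general no control-to-state mapping to differentiate, and even the solvability of the adjoint systems has to be proved.

The argument in [7] uses the Dubovitskii-Milyutin formalism, a closed range property established through two auxiliary lemmas, and the unique continuation theorem for Stokes systems with bounded coefficients [5, 6]. The same formalism was applied to Nash problems in [9]. For a single cost, other classical approaches are the Lagrange principle [8] and the approximation by well-posed problems [1]. When the control acts only on a subdomain, these methods still leave open the possibility of a degenerate multiplier, and unique continuation is needed to exclude it. The theorem in [6] rests on Carleman estimates for both the velocity and the pressure, the latter with a source in divergence form; see also [2, 13].

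The proof below quotes neither a multiplier rule nor a unique continuation theorem. It relies on two observations.

- The equation for the increment of the state can be coupled with an adjoint equation so as to form a locally invertible system. Its inverse provides a curve of admissible pairs along which the initial derivative of the cost is minus a sum of two squares. The vanishing of these squares is the optimality system.
- When we take the curl of the adjoint equation, the pressure and the second derivatives of the state both disappear. Unique continuation then follows from one elementary weighted inequality for the Laplacian.

Several ingredients are borrowed. The use of an inversion theorem to produce admissible curves goes back to Lyusternik, and our curve starts in a projected gradient direction. The passage to the vorticity appears, for instance, in [11, 12]. The closest continuation argument we know is that of Choulli and Takase [4, Sect. 3.2], who obtain $|\Delta U|\le C|\nabla U|$ for the velocity-pressure pair. They assume a Lipschitz drift, which is not guaranteed by $L^2$ controls. Exponentials of negative powers of $|x|$ were used as weights by Protter [14], and the multiplier we employ is the Rellich-Pohozaev one. The treatment of unbounded coefficients by $L^2$ Carleman estimates and Sobolev embeddings is also classical; see [10]. Our contribution is the short complete argument obtained by arranging these ideas as described.

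The paper is organized as follows. Section 2.1 contains the definitions and the textbook facts we use. The main theorem is proved in Section 2.2. In Section 2.3, which is independent of that proof, we recover the existence of quasi-equilibria for expensive controls [7, Thm. 4.3] and show that those we construct are true equilibria. Section 3 collects some comments and questions.

## 2. The stationary Navier-Stokes system

Throughout, $\Omega\subset\mathbb R^N$ is a bounded connected open set of class $C^2$, with $N=2$ or $3$. These are the dimensions treated in [7, Sect. 4], where the embedding $H^2\hookrightarrow L^\infty\cap W^{1,6}$ is used. The sets $\omega_i$ and $\mathcal O_i$ ($i=1,2$) are nonempty open subsets of $\Omega$. We write $\|\cdot\|$ for the $L^2$ norm and $C$ for a positive constant that may change from line to line.

### 2.1. Nash equilibria and quasi-equilibria

Given $\nu>0$ and controls $f_i\in L^2(\omega_i)^N$, the state system is

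$$
\begin{cases}
-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f_11_{\omega_1}+f_21_{\omega_2},\quad \nabla\cdot u=0&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega.
\end{cases}\tag{2.1}
$$

A *state* associated with $(f_1,f_2)$ is any weak solution $u$ in the space $V:=\{v\in H^1_0(\Omega)^N:\nabla\cdot v=0\}$. The costs are

$$
J_i(f_1,f_2,u):=\frac a2\int_{\mathcal O_i}|u-u_{id}|^2+\frac\mu2\int_{\omega_i}|f_i|^2,\quad i=1,2,\tag{2.2}
$$

where $a,\mu>0$ and $u_{id}\in L^2(\mathcal O_i)^N$.

**Definition 2.1.** A pair $(\hat f_1,\hat f_2)$ is a *Nash equilibrium* if it has a state $\hat u$ such that

- $J_1(\hat f_1,\hat f_2,\hat u)\le J_1(f_1,\hat f_2,u)$ for every $f_1$ and every state $u$ associated with $(f_1,\hat f_2)$;
- $J_2(\hat f_1,\hat f_2,\hat u)\le J_2(\hat f_1,f_2,u)$ for every $f_2$ and every state $u$ associated with $(\hat f_1,f_2)$.

**Definition 2.2.** A pair $(\hat f_1,\hat f_2)$ is a *Nash quasi-equilibrium* if it has a state $\hat u$ for which there exist $\hat\varphi_i\in V$ and $\hat q_i\in L^2(\Omega)$ with

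$$
\begin{cases}
-\nu\Delta\hat\varphi_i-(\hat u\cdot\nabla)\hat\varphi_i+(\nabla\hat u)^t\hat\varphi_i+\nabla\hat q_i=(\hat u-u_{id})1_{\mathcal O_i}\quad\text{in }\Omega,\\[1mm]
\hat f_i=-\dfrac a\mu\,\hat\varphi_i|_{\omega_i},\quad i=1,2.
\end{cases}\tag{2.3}
$$

Here, the $k$-th component of $(\nabla u)^t\varphi$ is $\partial_ku\cdot\varphi$. In formula (4.4) of [7], the transport term of the adjoint equation is printed with a plus sign. We read this as a misprint: integration by parts gives the minus sign, which is also the one in (4.11a), the equation obtained at the end of the proof in [7].

For $u,v,w\in V$, let us set

$$
\langle Av,w\rangle:=\int_\Omega\nabla v:\nabla w,\qquad \langle B(u,v),w\rangle:=\int_\Omega(u\cdot\nabla)v\cdot w .
$$

Then $A:V\to V'$ is an isomorphism, $B:V\times V\to V'$ is bilinear and continuous, and $\langle B(u,v),w\rangle=-\langle B(u,w),v\rangle$. Fields in $L^2(\Omega)^N$ act on $V$ by integration, and the resulting mapping $L^2(\Omega)^N\to V'$ is compact. The linearized operator $L_u:V\to V'$ and its adjoint are

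$$
L_uw:=\nu Aw+B(u,w)+B(w,u),\qquad L_u^*\varphi=\nu A\varphi-(u\cdot\nabla)\varphi+(\nabla u)^t\varphi,
$$

so that $\langle L_u^*\varphi,w\rangle=\langle L_uw,\varphi\rangle$.

By de Rham's Lemma, an element of $H^{-1}(\Omega)^N$ that vanishes on $V$ is the gradient of an $L^2$ function [15, Chap. I]. Hence, (2.3) is equivalent to

$$
L_{\hat u}^*\hat\varphi_i=(\hat u-u_{id})1_{\mathcal O_i}\ \text{ in }V',\qquad \hat f_i=-\theta\hat\varphi_i|_{\omega_i},\qquad\text{where }\theta:=a/\mu.\tag{2.4}
$$

Also, suppose that $\hat u$ is a state for $(\hat f_1,\hat f_2)$ and that $\hat f_i$ is replaced by $\hat f_i+h$, the other control being unchanged. Then $\hat u+w$ is a state for the new pair if and only if

$$
L_{\hat u}w+B(w,w)=h1_{\omega_i}\ \text{ in }V'.\tag{2.5}
$$

Besides the Sobolev embeddings and the Inverse and Implicit Function Theorems in Banach spaces, we will use three standard facts.

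**(F1)** If $v\in V$ and $Av=g$ in $V'$, with $g\in L^s(\Omega)^N$ and $s\in\{3/2,2\}$, then $v\in W^{2,s}(\Omega)^N$; see [15, Chap. I, Sect. 2].

**(F2)** If $z\in H^1(\Omega)$ and $\Delta z\in L^2(\Omega)$, then $z\in H^2_{\rm loc}(\Omega)$; see [3, Chap. 9].

**(F3)** If the sum of an isomorphism and a compact operator is injective, then it is an isomorphism; see [3, Chap. 6].

As usual, (F1) implies that *every state belongs to $H^2(\Omega)^N$*, and therefore to $L^\infty\cap W^{1,6}$. Indeed, $(u\cdot\nabla)u\in L^{3/2}$ gives $u\in W^{2,3/2}\subset W^{1,3}$. Since $u\in L^6$, we get $(u\cdot\nabla)u\in L^2$, and then $u\in H^2$.

### 2.2. The optimality system for Nash equilibria

The main result is the following.

**Theorem 2.3.** *For any $\nu,a,\mu>0$ and any targets $u_{id}\in L^2(\mathcal O_i)^N$, every Nash equilibrium for (2.1) and (2.2) is a Nash quasi-equilibrium. More precisely, (2.3) can be solved for any state $\hat u$ as in Definition 2.1.*

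We need two lemmas. The first one is a Carleman inequality, in which $r:=|x|$.

**Lemma 2.4.** *Let $0<\delta<1$ and $m\ge1$. There exists $K>0$ such that*

$$
\|e^{\tau/r}\nabla v\|_{L^3}\le K\|e^{\tau/r}\Delta v\|
$$

*for all $\tau\ge1$ and all $v\in H^2(\mathbb R^N)^m$ supported in $\{\delta\le r\le1\}$.*

*Proof.* We may assume that $m=1$. Let us put $z:=e^{\tau/r}v$, $F:=e^{\tau/r}\Delta v$ and $\Lambda z:=x\cdot\nabla z+\frac{N-2}2z$. Since $\nabla(1/r)=-r^{-3}x$ and $\Delta(1/r)=(3-N)r^{-3}$, we have

$$
F=\Delta z+2\tau r^{-3}\Lambda z+(\tau^2r^{-4}-\tau r^{-3})z.\tag{2.6}
$$

Integrating by parts and using that $\nabla\cdot(r^{-k}x)=(N-k)r^{-k}$, we find

$$
\int\Delta z\,\Lambda z=0,\qquad\int r^{-k}z\,\Lambda z=\frac{k-2}2\int r^{-k}z^2 .
$$

We multiply (2.6) by $\Lambda z$ and recall that $r\le1\le\tau$ on the support of $z$:

$$
\int F\,\Lambda z=2\tau\int r^{-3}|\Lambda z|^2+\int\Big(\tau^2r^{-4}-\frac\tau2r^{-3}\Big)z^2\ge2\tau\|\Lambda z\|^2+\frac{\tau^2}2\|z\|^2 .
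$$

The left-hand side is at most $2\tau\|\Lambda z\|^2+\|F\|^2/(8\tau)$. Therefore, $4\tau^3\|z\|^2\le\|F\|^2$.

In the rest of this proof, $C$ depends only on $\delta$ and $N$. From (2.6), the inequality $\|\nabla z\|^2\le\|z\|\|\Delta z\|$ and Young's inequality, we get

$$
\|\Delta z\|\le\|F\|+C\tau\|\nabla z\|+C\tau^2\|z\|\le\|F\|+\tfrac12\|\Delta z\|+C\tau^2\|z\| .
$$

As $\|\nabla^2z\|=\|\Delta z\|$, it follows that

$$
\tau^2\|z\|+\tau\|\nabla z\|+\|\nabla^2z\|\le C\tau^{1/2}\|F\|.
$$

Thus, the field $X:=e^{\tau/r}\nabla v=\nabla z+\tau r^{-3}zx$ satisfies $\|X\|\le C\tau^{-1/2}\|F\|$ and $\|X\|_{L^6}\le C\|X\|_{H^1}\le C\tau^{1/2}\|F\|$. By Hölder's inequality, $\|X\|_{L^3}^2\le\|X\|\,\|X\|_{L^6}\le C\|F\|^2$. $\square$

The second lemma is the continuation property that [7] takes from [5].

**Lemma 2.5.** *Let $u\in V\cap H^2(\Omega)^N$ and let $\varphi\in V$ satisfy $L_u^*\varphi=0$. If $\varphi$ vanishes in a nonempty open subset of $\Omega$, then $\varphi\equiv0$.*

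*Proof.* We have $\nu A\varphi=g$, where $g_k:=u\cdot\nabla\varphi_k-\partial_ku\cdot\varphi\in L^2(\Omega)$. By (F1), $\varphi\in H^2(\Omega)^N$. Let us introduce the vorticity $\zeta_{jk}:=\partial_j\varphi_k-\partial_k\varphi_j$. Since $\nabla\cdot\varphi=0$ and $\nu\Delta\varphi+g$ is a gradient, one has

$$
\begin{aligned}
\Delta\varphi_k&=\textstyle\sum_j\partial_j\zeta_{jk},\\
-\nu\Delta\zeta_{jk}&=\partial_jg_k-\partial_kg_j=u\cdot\nabla\zeta_{jk}+\partial_ju\cdot(\nabla\varphi_k+\partial_k\varphi)-\partial_ku\cdot(\nabla\varphi_j+\partial_j\varphi).
\end{aligned}
$$

Note that the two terms $\partial_j\partial_ku\cdot\varphi$ have cancelled. The right-hand sides belong to $L^2(\Omega)$. Hence, by (F2), $U:=(\varphi,\zeta)$ is in $H^2_{\rm loc}(\Omega)$, and

$$
|\Delta U|\le W|\nabla U|\ \text{ a.e. in }\Omega,\qquad W:=C(1+|u|+|\nabla u|)\in L^6(\Omega).\tag{2.7}
$$

Suppose that the support $S$ of $U$ in $\Omega$ is nonempty. Since $S\ne\Omega$ and $\Omega$ is connected, some point of $S$ is a limit of points of $\Omega\setminus S$. Placing the origin at one of these, close enough to the limit, we obtain

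$$
0<\delta:=\operatorname{dist}(0,S)<R<1\quad\text{and}\quad\{r\le R\}\subset\Omega
$$

for some $R$. Let $K$ be given by Lemma 2.4 and let $\rho\in(\delta,R)$ be so close to $\delta$ that $K\|W\|_{L^6(\{\delta<r<\rho\})}\le1/2$. We set

$$
v:=\chi U,\qquad E:=e^{\tau/r-\tau/\rho},
$$

where $\chi\in C_c^\infty(\{r<R\})$ equals $1$ for $r\le\rho$. Then $v$ is supported in $\{\delta\le r\le 1\}$. We apply Lemma 2.4, using (2.7) and Hölder's inequality where $r<\rho$, and the bound $E\le1$ elsewhere:

$$
\|E\nabla v\|_{L^3}\le K\|E\Delta v\|\le\tfrac12\|E\nabla v\|_{L^3}+K\|\Delta v\| .
$$

Consequently, $\|E\nabla v\|_{L^3}$ remains bounded as $\tau\to+\infty$. But $E\to+\infty$ for $r<\rho$, so $\nabla U=0$ in this ball. Since $U$ vanishes near the origin, it vanishes for $r<\rho$. This contradicts $\operatorname{dist}(0,S)<\rho$. $\square$

*Proof of Theorem 2.3.* Let us fix $i$ and write $\omega$, $\mathcal O$, $u_d$, $\hat f$ and $L$ for $\omega_i$, $\mathcal O_i$, $u_{id}$, $\hat f_i$ and $L_{\hat u}$. Consider the smooth mapping $G:V\times V\to V'\times V'$ given by

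$$
G(w,\varphi):=\big(Lw+B(w,w)+\theta\varphi1_\omega,\ L^*\varphi-w\big).
$$

We have $G(0,0)=0$ and $G'(0,0)(w,\varphi)=(Lw+\theta\varphi1_\omega,\ L^*\varphi-w)$.

This derivative is an isomorphism. Indeed, since $\hat u\in L^\infty\cap W^{1,6}$, it differs from $(\nu Aw,\nu A\varphi)$ by an operator that is bounded into $L^2\times L^2$, and so compact into $V'\times V'$. Moreover, if $(w,\varphi)$ is in its kernel, then

$$
0=\langle Lw+\theta\varphi1_\omega,\varphi\rangle-\langle L^*\varphi-w,w\rangle=\theta\int_\omega|\varphi|^2+\|w\|^2 .
$$

Hence $w=0$, $L^*\varphi=0$ and $\varphi|_\omega=0$, and Lemma 2.5 gives $\varphi=0$. Our assertion follows from (F3).

By the Inverse Function Theorem, there is a $C^1$ curve $t\mapsto(w_t,\varphi_t)$, defined for small $|t|$ and vanishing at $t=0$, such that

$$
G(w_t,\varphi_t)=t\big(-\hat f1_\omega,\ (\hat u-u_d)1_{\mathcal O}\big).
$$

Let us set $h_t:=-t\hat f-\theta\varphi_t|_\omega$ and denote by $(w,\varphi,h)$ the derivative of $(w_t,\varphi_t,h_t)$ at $t=0$. Then

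$$
Lw=h1_\omega,\qquad(\hat u-u_d)1_{\mathcal O}=L^*\varphi-w,\qquad\hat f=-\theta\varphi|_\omega-h.\tag{2.8}
$$

In view of (2.5), $\hat u+w_t$ is a state for the pair in which $\hat f$ is replaced by $\hat f+h_t$. By Definition 2.1, the cost $J_i$ along this curve is minimal at $t=0$. Differentiating and using (2.8), we obtain

$$
\begin{aligned}
0&=a\int_{\mathcal O}(\hat u-u_d)\cdot w+\mu\int_\omega\hat f\cdot h\\
&=a\Big(\int_\omega\varphi\cdot h-\|w\|^2\Big)-\int_\omega(a\varphi+\mu h)\cdot h=-a\|w\|^2-\mu\int_\omega|h|^2 .
\end{aligned}
$$

Therefore, $w=0$ and $h=0$. The last two identities in (2.8) are now (2.4), with $\hat\varphi_i=\varphi$. This holds for $i=1,2$ with the same state $\hat u$, which proves the theorem. $\square$

### 2.3. Existence of Nash equilibria and quasi-equilibria

The following complement contains [7, Thm. 4.3]. It also answers, for small $a/\mu$, the question on the existence of equilibria raised in [7, Sect. 5].

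**Theorem 2.6.** *There exists $\beta>0$, depending only on $\Omega$, $\nu$, the $\omega_i$, the $\mathcal O_i$ and the $u_{id}$, with the following property: if $a/\mu\le\beta$, some pair $(\hat f_1,\hat f_2)$ is both a Nash quasi-equilibrium and a Nash equilibrium.*

*Proof.* After eliminating the controls, (2.1) and (2.4) become

$$
\nu Au+B(u,u)+\theta(\varphi_11_{\omega_1}+\varphi_21_{\omega_2})=0,\qquad L_u^*\varphi_i-(u-u_{id})1_{\mathcal O_i}=0,\quad i=1,2.
$$

For $\theta=0$, a solution is $u=0$, $\varphi_i=-(\nu A)^{-1}(u_{id}1_{\mathcal O_i})$. At this point, the derivative with respect to $(u,\varphi_1,\varphi_2)\in V^3$ is triangular, with $\nu A$ on the diagonal. The Implicit Function Theorem gives solutions $(\hat u,\hat\varphi_1,\hat\varphi_2)$ for all small $\theta>0$, with $\hat u\to0$ in $V$ and the $\hat\varphi_i$ bounded in $V$ as $\theta\to0$. The controls $\hat f_i:=-\theta\hat\varphi_i|_{\omega_i}$ form a quasi-equilibrium.

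Now, let $(h,w)$ be any solution to (2.5), of arbitrary size. Testing with $w$, we get

$$
\nu\|\nabla w\|^2+\langle B(w,\hat u),w\rangle=\int_{\omega_i}h\cdot w.
$$

Hence, for small $\theta$, one has $\|\nabla w\|\le C\|h\|$ with $C$ independent of $\theta$, $h$ and $w$. Testing (2.5) with $a\hat\varphi_i$ and using (2.4), we also get

$$
a\int_{\mathcal O_i}(\hat u-u_{id})\cdot w+\mu\int_{\omega_i}\hat f_i\cdot h=-a\langle B(w,w),\hat\varphi_i\rangle .
$$

Consequently, when $(\hat f_i,\hat u)$ is replaced by $(\hat f_i+h,\hat u+w)$, the increment of $J_i$ is

$$
\frac a2\int_{\mathcal O_i}|w|^2+\frac\mu2\|h\|^2-a\langle B(w,w),\hat\varphi_i\rangle\ge\mu\Big(\frac12-C\theta\Big)\|h\|^2 .
$$

This is nonnegative if $\theta$ is small enough, so $(\hat f_1,\hat f_2)$ is a Nash equilibrium. $\square$

## 3. Conclusions, further comments and open questions

We have proved [7, Thm. 4.4] with no additional hypothesis. The separation of cones, the identification of the tangent space and the dual cones, and the closed range analysis are all replaced by the local inversion of $G$. The continuation theorem for Stokes systems is replaced by Lemmas 2.4 and 2.5, which need no estimate of the pressure. The latter saving is possible because the drift is a state, and so belongs to $H^2$. We do not recover the results of [5, 6] for drifts that are merely bounded.

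The proof of Theorem 2.3 treats one player at a time and only uses competitors close to $(\hat f_i,\hat u)$ in $L^2(\omega_i)^N\times V$. Accordingly, it applies without change to local equilibria and to any finite number of players.

Two questions are not settled by these arguments.

- Do Nash equilibria, or at least quasi-equilibria, exist for large $a/\mu$? The proof of Theorem 2.6 is perturbative and gives no information in that range.
- Is there an equally short derivation of optimality conditions under pointwise constraints on the controls? The controls $\hat f+h_t$ used above need not respect such constraints.
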